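# THE OPTIMAL ITERATED-LOGARITHM CONSTANT FOR DISTRIBUTION-FREE QUANTILE CONFIDENCE SEQUENCES UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best asymptotic width of a nonasymptotic confidence sequence for a $\tau$-quantile under $\varepsilon$-local differential privacy (LDP). Our sequence uses one bit per user, stores a fixed number of values, and has time-uniform coverage at least $1-\alpha$ for every distribution. Whenever the distribution function has a derivative $f>0$ at the quantile, its width satisfies, almost surely,

$$\limsup_{t\to\infty}\frac{W_t}{\sqrt{2\log\log t/t}}\le\frac{2\sigma}{f},\qquad \sigma^2=\tau(1-\tau)+\frac{e^\varepsilon}{(e^\varepsilon-1)^2}.$$

For every $\varepsilon$ and $\tau$, no sequentially interactive $\varepsilon$-LDP protocol can guarantee a smaller constant. Among protocols that ask each user for one threshold comparison, no distribution-free confidence sequence can do so at even a single such distribution. The previous nonasymptotic result gave only the order of the width, under stronger assumptions.

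## 1 INTRODUCTION

Medians and other quantiles of sensitive measurements are often monitored while the data are still arriving. Under local differential privacy (LDP), the analyst sees only randomized reports (Warner, 1965; Duchi et al., 2018). A confidence sequence (CS) lets the analyst stop at any time without losing coverage (Darling & Robbins, 1967; Howard et al., 2021). How narrow can a private quantile CS be if it must be valid at every sample size and for every distribution?

Without privacy, Howard & Ramdas (2022) obtain distribution-free CSs of order $\varphi_t=\sqrt{2\log\log t/t}$. Under LDP, Liu et al. (2023) combine randomized response with averaged stochastic gradient descent (SGD), giving asymptotic variance $\sigma^2/f^2$. Cai et al. (2025; 2026) build CSs with this variance, but their coverage is asymptotic and requires a smooth density. For stochastic root finding on a known interval, Yu et al. (2025) give finite-sample CSs of width $t^{-1/2}$ up to logarithmic factors.

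The closest work is Anonymous (2026), which constructs a distribution-free nonasymptotic LDP quantile CS by betting on ternary reports. Its Theorem 2 gives width $\mathcal O(\varphi_t/f)$ on an event of probability at least $1-\alpha$. That theorem assumes a continuous density near the quantile, a tuning parameter lying below the unknown private slope, and an acquisition condition. Its constant is unspecified, and no lower bound is given. Table 1 compares the quantile results.

Table 1: Quantile CSs. The framework of Cai et al. also accepts other Gaussian boundaries.

| Work | Privacy | Coverage | Asymptotic width |
|---|---|---|---|
| Howard & Ramdas (2022) | None | Nonasymptotic | $\mathcal O(\varphi_t/f)$ |
| Cai et al. (2026), stitched | $\varepsilon$-LDP | Asymptotic | $\approx2.40\,\sigma\varphi_t/f$ |
| Anonymous (2026) | $\varepsilon$-LDP | Nonasymptotic | $\mathcal O(\varphi_t/f)$ |
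| This work | $\varepsilon$-LDP | Nonasymptotic | $2\sigma\varphi_t/f$, **optimal** |

The difficulty is that an efficient interval pools reports from different thresholds as if the distribution function were linear. A distribution-free method cannot assume linearity, and checking it accurately takes more users than are currently available. We check it later, when the check has become cheap. In the meantime, two SGD trackers started on opposite sides of the quantile protect coverage. Error probability is spent on this protection only at scales where linearity fails. Half the gap between the two tracker averages has the same asymptotic variance as their mean, so the protection adds nothing to the leading width.

We make three contributions. *(i) Validity.* Coverage and finite-time acquisition of a bounded interval hold for every distribution, with a deterministic memory bound and no tuning parameters. *(ii) The exact constant.* The width is at most $\{2+o(1)\}\sigma\varphi_t/f$ with probability one, assuming only a positive derivative at the quantile. *(iii) Optimality.* We prove matching lower bounds. Appendix A credits the techniques we build on.

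## 2 Preliminaries

Let $X_1,X_2,\ldots$ be independent with distribution function $F$. Fix $\varepsilon>0$ and $\alpha,\tau\in(0,1)$. Write $q=\inf\{x:F(x)\ge\tau\}$ and $g=F-\tau$. For every $F$,

$$g(x)<0\ \text{ if }x<q,\qquad g(x)\ge0\ \text{ if }x\ge q.\tag{1}$$

**Definition 1** (LDP protocol; Duchi et al., 2018). In a sequentially interactive protocol, user $t$ releases one report $Z_t\sim Q_t(\cdot\mid X_t)$ in a standard Borel space. The kernel $Q_t$ may depend on the history $\mathcal F_{t-1}$, which consists of the earlier reports and the analyst's randomness. The protocol is $\varepsilon$-LDP if $Q_t(E\mid x)\le e^\varepsilon Q_t(E\mid x')$ for all $E,x,x'$ and all histories. It is a *comparison protocol* if $Q_t(\cdot\mid x)$ depends on $x$ only through $I(x\le x_t)$, for an $\mathcal F_{t-1}$-measurable threshold $x_t$.

**Definition 2** (Distribution-free CS). Adapted intervals $(C_t)$ form a distribution-free $(1-\alpha)$-CS if $\Pr(q\in C_t\text{ for all }t\ge1)\ge1-\alpha$ for every $F$. We write $W_t$ for the length of $C_t$, with $W_t=0$ if $C_t$ is empty.

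## 3 Methodology

Errors are allocated through the decreasing sequence

$$\alpha_k=\frac{\alpha}{8k(1+\log k)^2},\qquad \ell_k=\log(1/\alpha_k),\qquad \sum_{k\ge1}\alpha_k\le\frac\alpha4 .$$

Section 3.1 locates the quantile coarsely. Section 3.2 introduces the trackers, which receive asymptotically all users. Section 3.3 turns their output into a CS.

### 3.1 Privatization and bracketing

**Binary randomized response.** A user queried at $x$ reports $Z=I(X\le x)$ with probability $e^\varepsilon/(1+e^\varepsilon)$, and the opposite bit otherwise. The analyst records

$$Y=BZ-\frac1{e^\varepsilon-1}-\tau,\qquad B=\frac{e^\varepsilon+1}{e^\varepsilon-1}.$$

The two values of $Y$ have opposite signs and differ by $B$. Thus $Y$ and the noise $\xi=Y-g(x)$ are bounded in absolute value by $B$. Given the history,

$$\mathbb EY=g(x),\qquad \operatorname{Var}Y=F(x)\{1-F(x)\}+\frac{e^\varepsilon}{(e^\varepsilon-1)^2}\le\sigma^2+|g(x)|.\tag{2}$$

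**Bracket search.** The search starts with bracket $\mathbb R$ and batch size $m=1$. Its $j$-th test queries $m$ users at each of two points and compares the two means of $Y$ with $\eta_j=B\sqrt{(\ell_j+\log4)/(2m)}$.

- If the bracket is $\mathbb R$, the points are $\pm2^m$. The test succeeds if the left mean is below $-\eta_j$ and the right mean is above $\eta_j$. The bracket then becomes $[-2^m,2^m]$.
- If the bracket is bounded, the points trisect it. The test succeeds if some mean exceeds $\eta_j$ in absolute value. At the first such point $x$, the bracket is intersected with $[x,\infty)$ if the mean is negative, and with $(-\infty,x]$ otherwise.

After an unsuccessful test, $m$ is doubled. All users go to this search until the bracket is bounded. Afterwards the search is paused and resumed as described next.

### 3.2 Online tracking from both sides

The remaining users are divided into epochs $k=1,2,\ldots$. Set $n_1=1$ and

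$$\lambda_k=1+\lceil\log\ell_k\rceil,\qquad n_{k+1}=\lambda_kn_k,\qquad \gamma_k=\frac{\lambda_k}{n_k},\qquad h_k=\sqrt{\frac{\ell_k}{n_{k+2}}}.$$

For every fixed $p$,

$$\lambda_k\to\infty,\qquad\lambda_{k+1}\sim\lambda_k,\qquad\lambda_k^p=o(\ell_k),\qquad\ell_k\sim\log k\sim\log\log n_k.\tag{3}$$

**Preparation.** Epoch $k$ begins with four steps.

1. Give $\lceil n_k/\lambda_k\rceil$ more users to the bracket search. Denote the current bracket by $[\mu_k-w_k,\mu_k+w_k]$.
2. Query $\lceil\sqrt{n_k}\rceil$ users at each of $\mu_k\pm n_k^{-1/8}$. Let $f_k$ be the larger of $1/k$ and the difference quotient of the two means.
3. If $k>8$, audit claim $k-8$ as in Section 3.3. For every $k$, let $M_k$ be $8$ plus the number of audits failed so far.
4. Set $\delta_k=\min\{1/2,M_k/\lambda_k\}$ and $J_k=[\mu_k-\lambda_k^2h_k,\mu_k+\lambda_k^2h_k]$, and record *claim $k$*:

$$|g(x)-f_k(x-q)|\le\delta_kf_k(|x-q|+h_k)\quad\text{for all }x\in J_k.\tag{4}$$

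A claim may be false. Its truth is determined by $F$ and the history $\mathcal G_k$ at the end of the preparation.

**Tracking.** The epoch continues with rounds $n=n_k+1,\ldots,n_{k+1}$. Two trackers are restarted at the ends of the bracket, $x^\pm_{n_k+1}=\mu_k\pm w_k$. In round $n$, one user is queried at each tracker, and

$$x_{n+1}^\pm=x_n^\pm-\gamma_kY_n^\pm.\tag{5}$$

### 3.3 Delayed audits and CS construction

**Audits.** To audit claim $j$ in epoch $k=j+8$, take the grid of $2\lambda_j^3+1$ points spanning $J_j$ with spacing $s_j=h_j/\lambda_j$. At each grid point $y$, query $\lceil B^2\{\ell_j+\log(4\lambda_j^3+2)\}/(2s_j^2)\rceil$ users and let $\widehat g(y)$ be their mean. The audit fails if $\widehat\delta_j>\delta_j$, where

$$\widehat\delta_j=\max_y\frac{|\widehat g(y)-f_j(y-\mu_k)|+s_j+2f_j(s_j+w_k)}{f_j(|y-\mu_k|+h_j)}.\tag{6}$$

An audit takes $\mathcal O(\lambda_j^5n_{j+2})=o(n_{j+8})$ users. Hence the preparations of epochs $1,\ldots,k$ together take $o(n_k)$ users.

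**Two radii.** At a round $n\in(n_{k+1},n_{k+2}]$, *window $k$* consists of the $N=2(n-n_k)$ tracker queries in rounds $n_k+1,\ldots,n$. Let $\bar x^\pm$ be the mean query point of each tracker over the window, and put $\bar x=(\bar x^-+\bar x^+)/2$. Let $\bar Y$ and $S^2$ be the means of $Y$ and $(x-\bar x)^2$ over all $N$ queries. Set

$$v_k=\sigma^2+5f_k\lambda_k^2h_k,\qquad z_k=\ell_k+\log(4\lambda_k\lambda_{k+1}),$$

$$u_n=\frac{2\sqrt{nv_kz_k}+Bz_k}{N},\qquad\Gamma_k^2=2B^2(\gamma_k^2n_{k+1}+\gamma_{k+1}^2n_{k+2}).$$

The two radii are

$$R_n^{\rm lin}=\frac{(|\bar Y|+u_n)/f_k+\delta_k(S+h_k)}{1-\delta_k},\qquad R_n^{\rm gap}=\frac{\bar x^+-\bar x^-}{2}+\frac{\Gamma_k}{\sqrt{\alpha_{M_k}}},\tag{7}$$

except that $R_n^{\rm lin}=\infty$ if a query in the window lies outside $J_k$. The first radius gives coverage when claim $k$ is true, and the second when it is false. After each round $n>n_2$ we form

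$$[\bar x-R_n,\ \bar x+R_n],\qquad R_n=\max\{R_n^{\rm lin},R_n^{\rm gap}\}.\tag{8}$$

The reported set $C_t$ is the intersection of all brackets and all intervals (8) formed from the first $t$ users.

## 4 Theoretical Guarantees

We state validity, then the width, then optimality. All proofs are in Appendix B.

**Theorem 1** (Privacy, coverage and memory). *The procedure is an $\varepsilon$-LDP comparison protocol, and $(C_t)$ is a nested distribution-free $(1-\alpha)$-CS. For every $F$, $C_t$ is bounded after finitely many users almost surely. If $F(x)>\tau$ for all $x>q$, then $W_t\to0$ almost surely. The number of stored numerical values is bounded by an absolute constant.*

**Remark 1.** Coverage at every almost surely finite stopping time follows. Memory is counted as in Anonymous (2026), where the bound is random and depends on the distribution and the initialization.

**Assumption 1.** *$F$ is differentiable at $q$, with $f=F'(q)>0$.*

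**Theorem 2** (Width). *Under Assumption 1,*

$$\limsup_{t\to\infty}\frac{W_t}{\varphi_t}\le\frac{2\sigma}{f}\quad\text{almost surely}.$$

**Remark 2.** Assumption 1 is implied by the hypotheses of Theorem 2 of Anonymous (2026). It requires no density away from $q$, and the procedure is given no information about $f$. The constant is that of the law of the iterated logarithm for a sample mean with variance $\sigma^2/f^2$. Thus finite-sample validity over all distributions costs nothing to first order relative to asymptotic CSs.

For the lower bound, let $\Psi$ be the asymmetric Laplace distribution function, with density $\psi(y)=\tau(1-\tau)\exp[-y\{\tau-I(y\le0)\}]$. Suppose $F$ has a continuous positive density on an open interval $O\ni q$, and define

$$F_\theta(x)=\Psi\{\Psi^{-1}(F(x))-\theta\},\qquad\theta\in\Theta=\Psi^{-1}(F(O)).$$

Here $\Theta$ is an open interval containing $0$, and $F_0=F$. Each $F_\theta$ has its $\tau$-quantile $q_\theta$ in $O$ and a continuous positive density $f_\theta$ there.

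**Theorem 3** (Optimality).

*(i) Take any such family, any sequentially interactive $\varepsilon$-LDP protocol, and any adapted intervals $(C_t)$. For Lebesgue-almost every $\theta\in\Theta$, under $F_\theta$,*

$$\limsup_{t\to\infty}\frac{W_t}{\varphi_t}\ge\frac{2\sigma}{f_\theta(q_\theta)}\quad\text{almost surely on }\{q_\theta\in C_t\text{ for all large }t\}.$$

*(ii) Take any distribution-free $(1-\alpha)$-CS based on an $\varepsilon$-LDP comparison protocol. For every $F$ satisfying Assumption 1,*

$$\Pr\Big(\limsup_{t\to\infty}\frac{W_t}{\varphi_t}\ge\frac{2\sigma}f\Big)\ge1-2\alpha.$$

**Remark 3.** Part (i) allows arbitrary reports, including the ternary reports of Anonymous (2026). It applies even if the protocol knows the family $(F_\theta)$ and is valid only there. Part (ii) removes the exceptional set for comparison protocols. In particular, equality holds in Theorem 2 with probability at least $1-2\alpha$.

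## 5 Conclusions and Discussions

The optimal iterated-logarithm width of a distribution-free LDP quantile CS is $2\sigma\varphi_t/f$, and one-bit reports with constant memory attain it.

Coverage is nonasymptotic, but the width theorem is a limit for each fixed $F$. The limit is approached very slowly, because $\lambda_k$ grows like $\log\log\log t$. We report no experiments and do not claim narrower intervals at practical sample sizes. One can run the CS of Anonymous (2026) at error level $\alpha/2$ on any fixed number of initial users, run ours at level $\alpha/2$ afterwards, and intersect the two. This keeps the optimal constant, which does not depend on $\alpha$. The best second-order term remains open.

## A Related work on the techniques

**Search and averaging.** Shrinking a bracket by tests at interior points is standard (Agarwal et al., 2013; Yu et al., 2025). The recursion (5) is the private SGD of Liu et al. (2023) with a different step size. The telescoping argument for its average comes from Polyak & Juditsky (1992), and Pelletier (2000) studies the almost sure efficiency of such averages. Cai et al. (2025; 2026) run parallel chains to estimate a variance. Enclosing a parameter between separate estimators is the principle of the HulC (Kuchibhotla et al., 2024).

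**Boundaries.** The quantity $u_n$ is a stitched boundary in the sense of Howard et al. (2021). Ramdas & Martinez-Taboada (2026) attain the sharp constant nonasymptotically for non-private means. Our addition is the combination of the two radii in (7) with delayed audits, which removes the need for known smoothness.

**Lower bounds.** Changing measure across many scales goes back to Farrell (1964). Duchi & Haque (2024) prove non-private minimax bounds of order $\varphi_t$ without the sharp constant. Excluding a null set of parameters is the classical treatment of superefficiency (Bahadur, 1964). Lemma B.4 is the known optimality of randomized response for a binary input (Kairouz et al., 2016; Steinberger, 2023), and we include its short proof.

## B Proofs of the theoretical results

We use three standard inequalities, conditionally where appropriate.

- *Hoeffding.* The noise satisfies $\mathbb Ee^{a\xi}\le e^{a^2B^2/8}$. Hence the mean of $m$ reports at $x$ is within $B\sqrt{z/(2m)}$ of $g(x)$ with probability at least $1-2e^{-z}$.
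- *Ville.* A nonnegative supermartingale starting at $b$ ever reaches $y$ with probability at most $b/y$.
- *Freedman (1975).* Let $(U_i)$ be a martingale starting at zero, with increments bounded by $B$ and predictable quadratic variation $(V_i)$. Then $\Pr(\exists i:|U_i|\ge\sqrt{2Vz}+Bz,\ V_i\le V)\le2e^{-z}$ for $V,z>0$.

Constants in almost sure bounds may depend on the sample path. Let $\mathcal H$ be the event that every bracket contains $q$.

### B.1 Proof of Theorem 1

**Lemma B.1** (Bracket search). *We have $\Pr(\mathcal H)\ge1-\alpha/4$, and the bracket becomes bounded almost surely. If $g>0$ on $(q,\infty)$, its length tends to zero almost surely. Under Assumption 1, its length after the search has received $\nu$ users is almost surely $\mathcal O(\varphi_\nu)$ on $\mathcal H$ and $o(1/\nu)$ on $\mathcal H^c$.*

*Proof.* Call test $j$ accurate if both means are within $\eta_j$ of their expectations. This fails with probability at most $\alpha_j$. By (1), an accurate test never discards $q$, which gives the first assertion. By Borel–Cantelli, almost surely all but finitely many tests are accurate.

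If all tests from some point on were unsuccessful, then $m\to\infty$ and $\eta_j\to0$. For the bracket $\mathbb R$ this is impossible, because $g(-2^m)\to-\tau$ and $g(2^m)\to1-\tau$. For a bounded bracket it is impossible when $g>0$ on $(q,\infty)$, because $g\ne0$ at one of the two test points. Each success multiplies a finite length by at most $2/3$. This proves the next two assertions.

Now let Assumption 1 hold. Let $\omega_j$ and $m_j$ be the length and batch size at the start of test $j$, once the bracket is bounded. One test point is at distance at least $\omega_j/6$ from $q$. By differentiability and monotonicity, $|g|\ge c\omega_j$ there, for some $c>0$. An accurate unsuccessful test has $|g|\le2\eta_j$ at both points, so

$$m_j\le C\ell_j/\omega_j^2.$$

The right side is nondecreasing, and $m$ changes only by doubling after an unsuccessful test. The bound therefore holds for all $j$ after enlarging $C$.

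Batch sizes grow geometrically along unsuccessful tests, and $\omega_j^{-2}$ grows geometrically along successful ones. Thus, if test $j$ is the next to be completed after $\nu$ users,

$$\nu\le C\ell_j/\omega_j^2,\qquad j\le C\{1+\log\nu+\log^+(1/\omega_j)\}.$$

Either $\omega_j\le1/\nu$ or $\ell_j=\mathcal O(\log\log\nu)$. In both cases $\omega_j=\mathcal O(\varphi_\nu)$.

On $\mathcal H^c$, the closed bracket is eventually at a positive distance from $q$, so $|g|$ is bounded below on it. The same argument gives $m_j\le C\ell_j$. Only $o(j)$ of the first $j$ tests are then unsuccessful. Hence $\omega_j\le C(2/3)^{j/2}$ while $\nu\le Cj\ell_j$, which gives $\omega_j=o(1/\nu)$. □

**Lemma B.2** (Overshoot). *Say that a tracker overshoots by $y$ in an epoch if it is $x^-$, starts at or below $q$, and queries a point at or above $q+y$, or if the mirror statement holds for $x^+$. For every $F$ and every $\mathcal G_k$-measurable $y>0$,*

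$$\Pr(\text{some tracker overshoots by }y\text{ in epoch }k\text{ or }k+1\mid\mathcal G_k)\le\Gamma_k^2/y^2.$$

*Proof.* In epoch $k$, put $d_n=(x_n^--q)_+$. By (5), $d_{n+1}\le|d_n-\gamma_kY_n^-|$. By (1), $d_ng(x_n^-)\ge0$. The conditional mean of $d_{n+1}^2$ is therefore at most $d_n^2+\gamma_k^2B^2$.

Thus $d_n^2+\gamma_k^2B^2(n_{k+1}-n)$ is a nonnegative supermartingale over the epoch. If the tracker starts at or below $q$, its initial value is at most $\gamma_k^2B^2n_{k+1}$. Apply Ville's inequality, argue symmetrically for $x^+$, and add the bounds for the two epochs. □

**Lemma B.3** (Window noise). *Attach deterministic signs to the queries of window $k$. With probability at least $1-\alpha_k$, the signed mean of the noises is at most $u_n$ in absolute value at every round $n\in(n_{k+1},n_{k+2}]$ at which all queries in the window satisfy*

$$|g(x)|\le5f_k\lambda_k^2h_k.\tag{B1}$$

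*Proof.* Condition on $\mathcal G_k$, which fixes $v_k$. Apply Freedman's inequality with $z=z_k$ and $V=in_kv_k$, for $i=1,\ldots,2\lambda_k\lambda_{k+1}$. The total error is at most $4\lambda_k\lambda_{k+1}e^{-z_k}=\alpha_k$. Under (B1), the predictable quadratic variation is at most $Nv_k$ by (2). Take $i=\lceil N/n_k\rceil$, for which $N\le in_k\le2n$. □

*Proof of Theorem 1.* **(i) Privacy, boundedness and memory.** Each user answers one comparison by randomized response, with probability ratio at most $e^\varepsilon$. Since $C_t$ lies in the current bracket, boundedness and consistency follow from Lemma B.1.

The search, the slope estimate and the trackers each need a fixed number of values. At most nine claims and two windows are in use at once. A window needs four running sums and a flag for leaving $J_k$. An audit visits its grid one point at a time and keeps a running maximum.

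**(ii) Coverage.** Let $\widetilde M_k$ be the number of false claims among $1,\ldots,k$. It is $\mathcal G_k$-measurable. Besides $\mathcal H$, consider three events:

- $\mathcal E_1$: in every audit $j$, $|\widehat g(y)-g(y)|\le s_j$ at every grid point.
- $\mathcal E_2$: the conclusion of Lemma B.3, with all signs positive, holds for every $k$.
- $\mathcal E_3$: whenever claim $k$ is false, no tracker overshoots by $\Gamma_k/\sqrt{\alpha_{\widetilde M_k}}$ in epoch $k$ or $k+1$.

Hoeffding's inequality and Lemma B.3 show that $\mathcal E_1$ and $\mathcal E_2$ each fail with probability at most $\alpha/4$. The counts $\widetilde M_k$ are distinct at distinct false claims, so Lemma B.2 gives

$$\Pr(\mathcal E_3^c)\le\mathbb E\sum_{k:\text{ claim }k\text{ false}}\alpha_{\widetilde M_k}\le\sum_{m\ge1}\alpha_m\le\frac\alpha4.$$

It remains to show that every interval (8) contains $q$ on $\mathcal H\cap\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.

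*A claim that passes its audit is true.* Suppose claim $j$ passes in epoch $k=j+8$. For $x\in J_j$, let $y$ be a grid point with $x\le y\le x+s_j$. Since $|\mu_k-q|\le w_k$, the numbers $y-\mu_k$ and $x-q$ differ by at most $s_j+w_k$. Monotonicity of $g$, (6) and $\delta_j\le1$ give

$$\begin{aligned}g(x)-f_j(x-q)&\le\widehat g(y)+s_j-f_j(y-\mu_k)+f_j(s_j+w_k)\\&\le\delta_jf_j(|y-\mu_k|+h_j)-f_j(s_j+w_k)\\&\le\delta_jf_j(|x-q|+h_j).\end{aligned}$$

The grid point below $x$ gives the lower bound in the same way. At most eight of the claims $1,\ldots,k$ are unaudited when $M_k$ is set. Hence $\widetilde M_k\le M_k$ for all $k$.

*If claim $k$ is false.* On $\mathcal H$, both trackers start every epoch on their own side of $q$. Since $\alpha_{M_k}\le\alpha_{\widetilde M_k}$, the event $\mathcal E_3$ gives

$$\bar x^--\Gamma_k/\sqrt{\alpha_{M_k}}\le q\le\bar x^++\Gamma_k/\sqrt{\alpha_{M_k}}.$$

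This says that $|\bar x-q|\le R_n^{\rm gap}$.

*If claim $k$ is true.* We may assume that all window queries lie in $J_k$, since otherwise $R_n=\infty$. They include $\mu_k\pm w_k$, so $q\in J_k$ and $|x-q|\le2\lambda_k^2h_k$ at every query. Then (4) implies (B1). On $\mathcal E_2$, the window mean of $g(x)$ is therefore at most $|\bar Y|+u_n$ in absolute value. The window mean of $|x-q|$ is at most $S+|\bar x-q|$. Averaging (4) yields

$$f_k|\bar x-q|\le|\bar Y|+u_n+\delta_kf_k(S+|\bar x-q|+h_k),$$

which rearranges to $|\bar x-q|\le R_n^{\rm lin}$. □

### B.2 Proof of Theorem 2

At user count $t$, let $n\in(n_{k+1},n_{k+2}]$ be the last completed round. The preparations begun so far take $o(n)$ users, so $t\sim2n$. By (3),

$$r_n:=\sqrt{\ell_k/n}\sim\varphi_t,\qquad h_k\le r_n,\qquad N\sim2n.$$

For large $t$, the bracket search has received at least $n_{k+1}/\lambda_{k+1}\ge\sqrt t$ users. On $\mathcal H^c$, Lemma B.1 therefore gives $W_t=o(t^{-1/2})$.

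All remaining statements hold almost surely on $\mathcal H$. There, Lemma B.1 gives

$$|\mu_k-q|\le w_k=\mathcal O\big(\sqrt{\gamma_k\ell_k}\big)=\mathcal O(\lambda_k^{3/2}h_k),\qquad w_{k+8}=o(h_k).\tag{B2}$$

**Step 1: slope calibration.** By Hoeffding's inequality and Borel–Cantelli, the two means defining $f_k$ have errors $\mathcal O(n_k^{-1/4}\sqrt{\ell_k})$. These errors and $\mu_k-q$ are $o(n_k^{-1/8})$. Since $g(x)=f(x-q)+o(|x-q|)$, we obtain $f_k\to f$. Consequently $v_k\to\sigma^2$ and

$$u_n\sim\sigma r_n.\tag{B3}$$

**Step 2: few audits fail.** The intervals $J_j$ shrink to $q$. Hence $|g(y)-f_j(y-q)|\le o(1)|y-q|$ uniformly on $J_j$. By Borel–Cantelli, $|\widehat g-g|\le s_j$ on the grid for all large $j$. Both $s_j$ and $w_{j+8}$ are $o(h_j)$, so (6) gives $\widehat\delta_j\to0$.

Fix $\delta\in(0,1/2)$ and choose $j_0$ with $\widehat\delta_j\le\delta$ for $j\ge j_0$. If audit $j\ge j_0$ fails, then $\delta_j<\delta$, and so $M_j<\delta\lambda_j$. If $j$ is the last failed audit counted in $M_k$, then $M_k\le M_j+8$. It follows that

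$$M_k\le8+\max\{j_0,\delta\lambda_k\}.$$

Since $\delta$ was arbitrary, $M_k=o(\lambda_k)$. In particular $1/\alpha_{M_k}=\mathcal O(\lambda_k^2)$. Using $\Gamma_k^2=\mathcal O(\lambda_k^3/n_k)$ and (3), we get

$$\delta_k\to0,\qquad\Gamma_k^2/\alpha_{M_k}=\mathcal O(\lambda_k^7/n_{k+2})=o(h_k^2).\tag{B4}$$

**Step 3: tracker stability.** Fix either tracker in epoch $k$ and put $\Delta_i=x_i-q$. Sums in this step start at $i=n_k+1$, and the iterate following the last round means its value before the restart.

Apply Ville's inequality to $\exp\{-a\sum\Delta_i\xi_i-a^2B^2\sum\Delta_i^2/8\}$ with $a=2f/B^2$ and threshold $1/\alpha_k$. By Borel–Cantelli, for all large $k$ and all rounds $m$ of the epoch,

$$-\sum_{i\le m}\Delta_i\xi_i\le\frac f4\sum_{i\le m}\Delta_i^2+\frac{B^2\ell_k}{2f}.$$

Choose $b>0$ such that $\Delta\,g(q+\Delta)\ge f\Delta^2/2$ for $|\Delta|\le b$. By (5),

$$\Delta_{i+1}^2\le\Delta_i^2-2\gamma_k\Delta_ig(x_i)-2\gamma_k\Delta_i\xi_i+\gamma_k^2B^2.$$

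As long as $|\Delta_i|\le b$ for all $i\le m$, summing gives

$$\Delta_{m+1}^2+\frac{\gamma_kf}2\sum_{i\le m}\Delta_i^2\le4w_k^2+\frac{\gamma_kB^2\ell_k}f+\gamma_k^2B^2n_{k+1}=\mathcal O(\gamma_k\ell_k).$$

Here we used (B2) and $\gamma_kn_{k+1}=\lambda_k^2=o(\ell_k)$. The right side tends to zero. By induction on $m$, the tracker therefore stays within $b$ of $q$ in all late epochs. Uniformly over the epoch,

$$|\Delta_i|=\mathcal O\big(\sqrt{\gamma_k\ell_k}\big),\qquad\sum_i\Delta_i^2=\mathcal O(\ell_k),\qquad\Big|\sum_{i\le m}Y_i\Big|=\mathcal O\big(\sqrt{\ell_kn_k/\lambda_k}\big).\tag{B5}$$

The last bound follows from $\sum_{i\le m}Y_i=(\Delta_{n_k+1}-\Delta_{m+1})/\gamma_k$.

**Step 4: the two radii.** Apply (B5) to epochs $k$ and $k+1$. All queries of window $k$ are within $\mathcal O(\lambda_k^{3/2}h_k)$ of both $q$ and $\mu_k$. For large $k$, they therefore lie in $J_k$ and satisfy (B1).

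The window mean of $(x-q)^2$ is $\mathcal O(r_n^2)$, so $S=\mathcal O(r_n)$. Since $n>n_{k+1}$, each tracker's mean report satisfies $\bar Y^\pm=\mathcal O(r_n/\sqrt{\lambda_k})=o(r_n)$. Together with (B3) and (B4), this gives

$$R_n^{\rm lin}=\{1+o(1)\}\sigma r_n/f.$$

Next, average $Y=f(x-q)+o(|x-q|)+\xi$ over each tracker's part of the window. The mean of $|x-q|$ is $\mathcal O(r_n)$, so $f(\bar x^\pm-q)=-\bar\xi^\pm+o(r_n)$, where $\bar\xi^\pm$ is that tracker's mean noise. Hence

$$f\,\frac{\bar x^+-\bar x^-}2=\frac{\bar\xi^--\bar\xi^+}2+o(r_n).$$

The first term on the right is a signed mean of all $N$ noises. By Lemma B.3 and Borel–Cantelli, it is at most $u_n$ for all large $n$. Thus (B3) and (B4) give $R_n^{\rm gap}\le\{1+o(1)\}\sigma r_n/f$.

Finally, $W_t\le2\max\{R_n^{\rm lin},R_n^{\rm gap}\}$ and $r_n\sim\varphi_t$. □

### B.3 Proof of Theorem 3

**Lemma B.4** (Information in one report). *Let $Z$ be an $\varepsilon$-LDP report of $X$, and let $\Pr(X\in A)=\tau$. Let $\kappa_1$ and $\kappa_0$ be the densities of $Z$ given $X\in A$ and given $X\notin A$, relative to the law of $Z$. Then $H=\kappa_1-\kappa_0$ satisfies $|H|\le e^\varepsilon-1$ and $\mathbb EH^2\le1/\sigma^2$.*

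*Proof.* We have $\kappa_1=1+(1-\tau)H$, $\kappa_0=1-\tau H$ and $e^{-\varepsilon}\le\kappa_1/\kappa_0\le e^\varepsilon$. With $\beta=e^\varepsilon-1$, these give

$$-\frac\beta{1+\beta(1-\tau)}\le H\le\frac\beta{1+\beta\tau}.$$

A mean-zero variable in $[-a,b]$ has second moment at most $ab$. Here $ab=\beta^2/\{e^\varepsilon+\beta^2\tau(1-\tau)\}=1/\sigma^2$. □

**Lemma B.5** (Change of measure). *Let $P$ and $P'$ be the laws of a protocol under two data distributions. Suppose that, for every history, the likelihood ratio $1+L$ of the next report under $P'$ relative to $P$ satisfies $|L|\le\zeta<1$ and $\mathbb E_P(L^2\mid\text{history})\le\chi$. Then, for $E\in\mathcal F_t$ and $a>0$,*

$$|P'(E)-P(E)|\le\sqrt{t\chi/2},\qquad P'(E)\ge P(E)^{1+1/a}\exp\Big\{-\frac{(1+a)t\chi}{2(1-\zeta)^{a+2}}\Big\}.$$

*Proof.* Each report contributes at most $\chi$ to $\mathrm{KL}(P'\|P)$, so the first bound is Pinsker's inequality.

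By Taylor's formula, the conditional mean of $(1+L)^{-a}$ under $P$ is at most $1+K$, where $K=a(1+a)(1-\zeta)^{-a-2}\chi/2$. The likelihood ratio $\Lambda$ on $\mathcal F_t$ thus satisfies $\mathbb E_P\Lambda^{-a}\le e^{tK}$. Hölder's inequality gives $P(E)\le P'(E)^{a/(1+a)}(\mathbb E_P\Lambda^{-a})^{1/(1+a)}$, and the second bound follows. □

Both parts of the proof use the times $t_k=k!$ and the scales $\rho_k=\sqrt{2\log k/t_k}$. They satisfy $\rho_k\sim\varphi_{t_k}$ and $t_{k-1}\rho_k^2\to0$.

*Proof of Theorem 3(i).* **Step 1: reduction to a location model.** Let $T=F^{-1}\circ\Psi$, where $F^{-1}$ is the quantile function. If $U$ has density $\psi(\cdot-\theta)$, then $T(U)\sim F_\theta$. The protocol is thus an $\varepsilon$-LDP protocol for $U$. Denote its law by $P_\theta$, for $\theta\in\mathbb R$.

On $\Theta$, the map $T$ is continuously differentiable, $q_\theta=T(\theta)$, and $f_\theta(q_\theta)T'(\theta)=\tau(1-\tau)$. Let $\widehat\theta_t$ be $T^{-1}$ of the midpoint of $C_t$ when that midpoint exists and lies in $O$, and zero otherwise. Put $\sigma_*=\sigma/\{\tau(1-\tau)\}$.

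If $q_\theta\in C_t$ eventually and $\limsup W_t/\varphi_t<2\sigma/f_\theta(q_\theta)$, then $\limsup|\widehat\theta_t-\theta|/\varphi_t<\sigma_*$. It suffices to show that this last event is $P_\theta$-null for almost every $\theta$.

**Step 2: one report.** As $s\to0$,

$$\frac{\psi(y-\theta-s)}{\psi(y-\theta)}=1+s\{\tau-I(y\le\theta)\}+\mathrm{rem}(y).$$

The remainder is $\mathcal O(s^2)$ for $|y-\theta|>|s|$ and $\mathcal O(|s|)$ otherwise, so $\mathbb E_\theta|\mathrm{rem}(U)|=\mathcal O(s^2)$. By privacy, the density of a report given $U=y$, relative to its marginal law, is at most $e^\varepsilon$.

Integrating, the one-report likelihood ratio of $P_{\theta+s}$ to $P_\theta$ is $1-s\tau(1-\tau)H+\mathcal O(s^2)$, with $H$ as in Lemma B.4 for $A=(-\infty,\theta]$. Lemma B.5 therefore applies, uniformly in $\theta$, with

$$\zeta=\mathcal O(|s|),\qquad\chi=\{1+o(1)\}s^2/\sigma_*^2.\tag{B6}$$

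**Step 3: nested intervals.** Suppose the assertion in Step 1 fails. Then there are $c\in(0,1)$, an integer $k_0$ and a unit interval $D$ such that the intervals

$$D_k=D\cap\bigcap_{j=k_0}^k[\widehat\theta_{t_j}-c\sigma_*\rho_j,\ \widehat\theta_{t_j}+c\sigma_*\rho_j]$$

satisfy $p_k:=\int_{\mathbb R}P_\theta(\theta\in D_k)\,d\theta\downarrow p>0$. Fix $c'\in(c,1)$ and $a>0$ with $(1+a)c'^2<1$. At stage $k$, put $s=c'\sigma_*\rho_k$.

For any $\mathcal F_{t_{k-1}}$-measurable point $V$, we claim that

$$\pi_k:=\int_DP_\theta(|\theta-V|\le s)\,d\theta\to0.\tag{B7}$$

Fix an integer $m$. Since $t_{k-1}s^2\to0$, the first bound of Lemma B.5 gives, for $i=1,\ldots,m$,

$$\pi_k\le\int_{D+3is}P_\theta(|\theta-3is-V|\le s)\,d\theta+o(1).$$

For fixed $\theta$, the events on the right are disjoint. Summing gives $m\pi_k\le1+3ms+o(1)$. As $m$ is arbitrary, (B7) follows.

**Step 4: a divergent series.** Apply (B7) to both endpoints of $D_{k-1}$, defined arbitrarily when it is empty. The event that $\theta\in D_k$ and both $\theta\pm s\in D_{k-1}$ then has integrated probability at least $p-o(1)$. Since $D_k$ is shorter than $2s$, it omits one of $\theta\pm s$. For each large $k$ there is therefore a deterministic $s'\in\{-s,s\}$ with

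$$\int_DP_\theta(\theta+s'\in D_{k-1}\setminus D_k)\,d\theta\ge p/3.$$

The second bound of Lemma B.5, (B6) and Jensen's inequality give

$$p_{k-1}-p_k\ge\int_DP_{\theta+s'}(\theta+s'\in D_{k-1}\setminus D_k)\,d\theta\ge(p/3)^{1+1/a}\,k^{-(1+a)c'^2+o(1)}.$$

The right side is not summable, whereas $\sum_k(p_{k-1}-p_k)\le1$. This is a contradiction. □

*Proof of Theorem 3(ii).* Suppose the assertion fails at $F$. Then there are $c\in(0,1)$ and $k_0$ such that the events

$$E_k=\{W_{t_j}\le2c\sigma\rho_j/f\ \text{ for }k_0\le j\le k\}$$

satisfy $P_F(E_k)\downarrow p>2\alpha$. Choose $c'$ and $a$ as above and put $b_k=c'\sigma\rho_k/f$. Let $G_k$ be the distribution function equal to $\tau$ on $[q-b_k,q+b_k)$ and to $F$ elsewhere.

The $\tau$-quantile of $G_k$ is $q-b_k$. Lowering the flat value by an arbitrarily small amount gives a distribution function with $\tau$-quantile $q+b_k$, and changes the law of $t_k$ reports arbitrarily little in total variation. Distribution-free coverage thus forces $C_{t_k}$ to contain each of $q\pm b_k$ with $P_{G_k}$-probability at least $1-\alpha$. Since $W_{t_k}<2b_k$ on $E_k$, we get $P_{G_k}(E_k)\le2\alpha$.

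A query outside the flat interval has the same report law under $F$ and $G_k$. For a query $x$ inside it, the likelihood ratio of $P_F$ to $P_{G_k}$ is $1+g(x)H$, with $H$ as in Lemma B.4 for $A=(-\infty,x]$. Since $|g(x)|\le\{1+o(1)\}fb_k$ there, Lemma B.5 applies with $\zeta\to0$ and $\chi=\{1+o(1)\}c'^2\rho_k^2$.

Its first bound gives $P_{G_k}(E_{k-1})\ge p-o(1)$. Its second bound then gives

$$P_F(E_{k-1}\setminus E_k)\ge\{p-2\alpha-o(1)\}^{1+1/a}\,k^{-(1+a)c'^2+o(1)}.$$

The events on the left are disjoint and the right side is not summable, a contradiction. □
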